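# Dynamic piecewise approximation and Gaussian elimination in quasi-linear time for structured matrices with arbitrary complex nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cauchy-like matrix has entries $g_xh_y/(x-y)$, where $g_x$ and $h_y$ are vectors of length $r$. We consider such matrices on $N$ distinct complex nodes in arbitrary position. Let $p$ bound $r$, $\log N$, the bit size of each input number and the number of bits of accuracy. We give a deterministic algorithm that computes a rank-revealing Gaussian elimination in $Np^{O(1)}$ bit operations. If the matrix is square and its inverse has norm at most $2^p$, this solves linear systems and gives the inverse and the determinant at the same cost. To our knowledge, for $r\ge2$ a cost quasi-linear in $N$ was known only under geometric restrictions, such as nodes on a line or a circle.

For $r=1$, a second data structure also handles quantities that are exponentially small in $N$. In $Np^{O(1)}$ bit operations it gives an approximate Leja ordering, complete pivoting up to a factor $10$, and $n$ interpolation nodes with Lebesgue constant at most $30n$. It also gives every singular value of a Cauchy or Vandermonde matrix up to a factor $O(N)$. Both data structures use piecewise polynomial approximations whose pieces follow the pivots.

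## 1 Introduction

Many computations with polynomials and rational functions amount to linear algebra with a *Cauchy-like matrix*

$$C=\Big(\frac{g_xh_y}{x-y}\Big)_{x\in X,\ y\in Y},\qquad g_x\in\mathbb C^{1\times r},\quad h_y\in\mathbb C^{r\times1}.$$

The elements of $X$ and $Y$ are its *nodes*, the vectors are its *generators*, and $r$ is its *displacement rank*. The Löwner matrices of rational interpolation have this form with $r=2$. Toeplitz, Hankel and Vandermonde matrices take this form after Fourier transforms [6, 16].

Algorithms that are fast in arithmetic operations need not be fast in bit operations. Moroz [15] closed this gap for multipoint evaluation, that is, for the product of a Vandermonde matrix by a vector. His method replaces the polynomial by pieces of low degree on a fixed covering of the unit disk; see also [11]. We address the corresponding question for elimination.

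> Given a Cauchy-like matrix with $N$ arbitrary complex nodes, can one choose good pivots and solve a well-conditioned system with a number of bit operations quasi-linear in $N$?

We answer it positively in Theorem 3. The difficulty is that each pivot changes all the generators, and the next pivot depends on these changes.

**Conventions.** All algorithms are deterministic and run on a random access machine. The $N$ nodes are pairwise distinct. The integer $p$ is larger than an absolute constant, and it bounds $r$, $\log_2N$ and the bit size of each dyadic input number. After an affine change of variable, which multiplies $p$ by a constant, the nodes have coordinates in $[0,1)\cap2^{-p}\mathbb Z$. We write

$$\widetilde O(n)=n\,p^{O(1)}.$$

Thus our bounds are quasi-linear in $N$ when $p$ is polylogarithmic in $N$. They are polynomial in the precision, whereas the bound of [15] is quasi-linear in it. We have not optimized the exponent of $p$ or implemented the algorithms.

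### 1.1 The data structures

**Definition 1.** A *state* divides the nodes into rows and columns, with a vector $g_x$ for each row and a vector $h_y$ for each column. Its *tableau* is the matrix $T_{xy}=g_xh_y/(x-y)$.

An *update* is given by two nodes $a,a'$ and two $r\times r$ matrices $R,R'$. It assigns new roles and new vectors to $a$ and $a'$. On all other nodes it performs

$$g_x\leftarrow g_x\Theta(x),\quad h_y\leftarrow\Xi(y)h_y,\qquad \Theta(z)=\mathrm{Id}+\frac R{z-a},\quad \Xi(z)=\mathrm{Id}+\frac{R'}{z-a'}.$$

A sequence of at most $K$ updates is *$K$-bounded* if all vectors of all states have norm at most $K$ and, for all $s\le t$,

$$\|\Theta_s(z)\cdots\Theta_t(z)\|\le K,\qquad\|\Xi_t(z)\cdots\Xi_s(z)\|\le K$$

whenever $z$ is at distance at least $2^{-p}$ from the nodes $a,a'$ of updates $s,\dots,t$.

**Theorem 1.** *Let $K$ and $1/\eta$ lie between $2^p$ and $2^{p^{O(1)}}$, and let the data of the updates be available to $p^{O(1)}$ bits. After an initialization in $\widetilde O(N)$ bit operations, each update costs $\widetilde O(1)$. As long as the sequence is $K$-bounded, we can also compute in $\widetilde O(1)$:*

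1. *the vector of any node, with error at most $\eta$;*
2. *a row $x$ and a column $y$ with $|T_{xy}|\ge\|T\|_F/(8N)-\eta$.*

**Main idea of the proof of Theorem 1.** On a quadtree square far from the updates, the product of all the factors is bounded and analytic. It is therefore close to a polynomial of low degree, however many factors there are. We apply these polynomials lazily to moments of the generators.

For $r=1$ we can drop the boundedness assumption. Each node $z$ is now a row, a column or inactive, and has a real weight $v(z)$ with $|v(z)|\le2^p$. We also keep a list of *charges* $(a_j,q_j)$, where $a_j$ is a node and $q_j=\pm1$. Put

$$\varphi(z)=\sum_{j:\,a_j\ne z}q_j\log|z-a_j|,\qquad F=v+\varphi,\qquad F'=v-\varphi,\qquad |T_{xy}|=\frac{e^{F(x)+F'(y)}}{|x-y|}.$$

Maximizing $F$ means maximizing the weighted modulus of a rational function whose zeros and poles change over time.

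**Theorem 2.** *Any online sequence of $n\le2^p$ of the following operations takes $\widetilde O(N+n)$ bit operations:*

1. *change the role and the weight of a node, or append a charge;*
2. *evaluate $F$ or $F'$ at a node with error at most $2^{-p}$;*
3. *return a row at which $F$ is within $1/p$ of its maximum over the rows;*
4. *return a row and a column with $|T_{xy}|\ge\frac1{10}\max|T|$.*

**Main idea of the proof of Theorem 2.** Each square remembers how far its best value is from the global maximum. This gap is refreshed only when it has shrunk, or when $\varphi$ has changed across the square by a fraction of it. The upper envelope of $w$ successive potentials has Riesz mass $O(w)$. Harnack's inequality shows that the second kind of refresh requires some of this mass, or an operation, close to the square.

### 1.2 Applications

#### 1.2.1 Structured linear systems

Divide-and-conquer algorithms, going back to Morf and to Bitmead and Anderson [1], use a quasi-linear number of arithmetic operations [16]. They do not pivot for stability, and the bit complexity bounds that we know for arbitrary nodes are at least quadratic; see [18]. Gohberg, Kailath and Olshevsky [6] perform partial pivoting in $O(rN^2)$ operations. Gu [8] approximates complete pivoting at quadratic cost by inspecting the generators.

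Two cases are easier. For $r=1$ the inverse is explicit, and the fast multipole method [7] applies it. For nodes on a line or a circle, hierarchical solvers are quasi-linear because the off-diagonal blocks have low numerical rank [4, 17].

When the nodes fill a region of the plane, these ranks grow like $\sqrt N$. This leads to $O(N^{3/2})$ operations [10], or about $N^{\omega/2}$ with matrix multiplication exponent $\omega$. Solvers with linear observed cost exist [14], but their analysis assumes rank bounds for the Schur complements. The next theorem needs no assumption on the layout of the nodes or on conditioning.

**Theorem 3.** *Let $C$ be Cauchy-like, let $\varepsilon=2^{-m}$ with $0\le m\le p$, and let $\gamma=30N$. In $\widetilde O(N)$ bit operations, Algorithm 2 finds $k$ rows $I$ and $k$ columns $J$ with the following property. Write $C=\begin{pmatrix}A&E\\E'&D\end{pmatrix}$ with $A=C_{IJ}$. Then $A$ is invertible and*

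$$\left\|\begin{pmatrix}\varepsilon A^{-1}&-A^{-1}E\\ E'A^{-1}&\varepsilon^{-1}(D-E'A^{-1}E)\end{pmatrix}\right\|_F\le\gamma.\tag{1}$$

*In particular, the singular values satisfy $\sigma_k(C)\ge\varepsilon/\gamma$ and $\sigma_{k+1}(C)\le\gamma\varepsilon$.*

*The matrix in (1) is Cauchy-like with displacement rank $r$. The algorithm returns its generators with error at most $2^{-p}$, and $\det A$ with relative error at most $2^{-p}$.*

**Corollary 1.** *Let $\|b\|\le2^p$. Each of the following takes $\widetilde O(N)$ bit operations.*

1. *If $C$ is square and $\|C^{-1}\|\le2^p$, compute $C^{-1}b$ and generators of $C^{-1}$ with error at most $2^{-p}$, and $\det C$ with relative error at most $2^{-p}$.*
2. *For $C$ of any shape and rank, compute a vector $u$ such that, for every $u_0$,*
$$\|Cu-b\|\le(1+\gamma)\|Cu_0-b\|+\gamma\varepsilon\|u_0\|+\varepsilon.$$

**Main idea of the proof of Theorem 3.** We exchange rows and columns of $C/\varepsilon$ on large entries until none is left. This is the maximum volume method [12], in the form used for numerical rank by Schork and Gondzio [21]. Wilkinson's growth argument [23] extends to such exchanges and bounds every tableau by $2^{O(p^2)}$.

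The key point is that any run of consecutive exchanges is one change of basis between two bounded tableaux. This bounds the products in Definition 1, and it also prevents rounding errors from compounding.

#### 1.2.2 Leja points, complete pivoting and Fekete points

The Leja ordering is the standard way to stabilize Newton interpolation [20]. It coincides with partial pivoting on a Vandermonde matrix, and its usual computation is quadratic. Approximate Fekete points are usually extracted by dense linear algebra [2].

In the next two theorems, the weights and the scalar generators may be nonzero floating-point numbers with $p$-bit mantissas and $p$-bit exponents.

**Theorem 4.** *Given $N$ nodes with positive weights $w$, each of the following takes $\widetilde O(N)$ bit operations.*

1. *Order the nodes so that each $z_k$ maximizes $w(z)\prod_{j<k}|z-z_j|$ over the remaining nodes, up to a factor $e^{1/p}$.*
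2. *For a Cauchy-like matrix with $r=1$, find a full sequence of pivots, each having at least a tenth of the largest modulus in its Schur complement.*
3. *Given $n\le N$, find a set $B$ of $n$ nodes whose Lagrange polynomials satisfy $w(x)|\ell_y(x)|\le30\,w(y)$ for all nodes $x$ and all $y\in B$. Thus the weighted Lebesgue constant of $B$ on the nodes is at most $30n$.*

#### 1.2.3 Singular values

The singular values of Cauchy and Vandermonde matrices are often exponentially small in $N$. Demmel [5] computes them to high relative accuracy in cubic time. Shah and Urschel [22] determine exponential rates for the condition number when the nodes follow a suitable measure. We locate all the singular values, for arbitrary nodes, up to a polynomial factor.

**Theorem 5.** *Let $C$ be Cauchy-like with $r=1$ and $N$ nodes. In $\widetilde O(N)$ bit operations we can compute numbers $\theta_j$ such that*

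$$\frac{e^{-\theta_j}}{30N}\le\sigma_j(C)\le30N\,e^{-\theta_j}\qquad(1\le j\le\min(|X|,|Y|)).$$

*The same holds for the Vandermonde matrix $(w(x)x^i)_{x\in X,\,0\le i<n}$, with $N=|X|+n$ and $j\le\min(|X|,n)$.*

**Main idea of the proofs of Theorems 4 and 5.** For $r=1$, a pivot amounts to two charges. For Theorem 5 we keep the tableau of $e^\theta C$ bounded while $\theta$ increases. A volume argument in the spirit of Gu and Eisenstat [9] limits the total number of exchanges to $O(N\log N)$.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a power series, $\|\cdot\|_1$ is the sum of the norms of its coefficients. The disk with center $c$ and radius $s$ is $D(c,s)$. Logarithms are natural. We replace $p$ by a constant multiple when needed.

### 2.2 Quadtrees

For $j\in\{0,1,2\}$, divide the square $[-j/3,\,2-j/3)^2$ recursively into four half-open squares, down to side $2^{-p}$. Keep only the squares that contain a node. Each leaf then contains one node.

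A square $Q$ has center $c_Q$, side $\rho_Q$ and local coordinate $\xi_Q=(z-c_Q)/\rho_Q$, so that $|\xi_Q|\le1$ on $Q$. For a child $Q'$ we have $\xi_Q=c+\xi_{Q'}/2$ with $|c|+1/2<1$. Hence restricting a series to a child does not increase $\|\cdot\|_1$.

A point $a$ is *near* $Q$ if $|a-c_Q|<4\rho_Q$. A point near a square is near its parent. Every node is near the root, and is near $O(p)$ squares in all.

Let $\rho(x,y)$ be the side of the smallest square containing two nodes $x\ne y$. The following shifting argument is classical [3].

**Lemma 1.** *We have $|x-y|\le\sqrt2\,\rho(x,y)$ in each tree, and $\rho(x,y)\le6|x-y|$ in at least one of the three trees.*

*Proof.* The first claim is clear. If $|x-y|\ge1/3$, the root proves the second. Otherwise choose a power of two $\rho$ with $3|x-y|<\rho\le6|x-y|$. In each coordinate, the grid lines of side $\rho$ of the three trees alternate with spacing $\rho/3$. So each coordinate separates $x$ from $y$ in at most one tree, and one tree remains. ∎

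### 2.3 Far-field sums

We use an incremental form of the fast multipole method [7].

**Lemma 2.** *Let $\kappa(z,a)$ be $\log(z-a)$ or $1/(z-a)$. Consider a sum $\sum_jq_j\kappa(z,a_j)$ with $2^{O(p)}$ terms, where the $a_j$ are nodes and $|q_j|\le2^{p^{O(1)}}$. In $\widetilde O(1)$ bit operations, and with any prescribed error $2^{-p^{O(1)}}$, we can:*

1. *insert a term;*
2. *compute, in the norm $\|\cdot\|_1$, the series in $\xi_Q$ of the terms not near a square $Q$;*
3. *evaluate at a node $x$ the sum of the terms with $a_j\ne x$.*

*For the logarithm, only real parts of values are used.*

*Proof.* Store a new term at each square that is not near $a_j$ but whose parent is. There are $O(p)$ such squares. On each of them the Taylor coefficients decay like $4^{-i}$, so a rounded polynomial of degree $p^{O(1)}$ suffices. Each square keeps the sum of its polynomials.

A term not near $Q$ is stored at exactly one square on the path from the root to $Q$. Adding the restrictions along this path gives item 2. Only $O(1)$ nodes are near a leaf, so keeping the total coefficient at each node gives item 3. ∎

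In particular, a Cauchy-like matrix can be multiplied by a vector in $\widetilde O(N)$ bit operations.

### 2.4 Exchanges of rows and columns

Consider a state with column set $B$, row set $B^c$ and generator matrices $G,H$. Define

$$U=\begin{pmatrix}\mathrm{Id}\\T\end{pmatrix},\qquad V=\begin{pmatrix}-T&\mathrm{Id}\end{pmatrix}.$$

The rows of $U$ and the columns of $V$ are indexed by all the nodes. If $Z$ is the diagonal matrix of the nodes, then $VU=0$ and $VZU=GH$.

Let $B'$ be another set of $|B|$ nodes, and put $I=B'\setminus B$ and $J=B\setminus B'$. Write $U_{B'}$ for the rows of $U$ in $B'$, and $V_{B'^c}$ for the columns of $V$ outside $B'$. Both have determinant $\pm\det T_{IJ}$. When it is nonzero, define

$$U'=UU_{B'}^{-1},\quad V'=V_{B'^c}^{-1}V,\quad G'=V_{B'^c}^{-1}G,\quad H'=HU_{B'}^{-1}.\tag{2}$$

Then $V'U'=0$ and $V'ZU'=G'H'$. Since the nodes are distinct, $U'$ and $V'$ are the matrices of the state $(G',H')$ with column set $B'$. We call this map $\Phi_{B\to B'}$. From (2),

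$$\Phi_{B'\to B''}\circ\Phi_{B\to B'}=\Phi_{B\to B''},\qquad U_{B'}^{-1}=U'_B,\qquad V_{B'^c}^{-1}=V'_{B^c}.\tag{3}$$

In particular, both inverses have norm at most $1+\|T'\|$. In block form,

$$T=\begin{pmatrix}A&E\\E'&D\end{pmatrix},\ A=T_{IJ}\quad\Longrightarrow\quad T'=\begin{pmatrix}A^{-1}&-A^{-1}E\\E'A^{-1}&D-E'A^{-1}E\end{pmatrix}.\tag{4}$$

A *pivot* is the case $I=\{x_0\}$, $J=\{y_0\}$. With $g=g_{x_0}$, $h=h_{y_0}$ and $\pi=T_{x_0y_0}$, formula (2) becomes

$$g'_{y_0}=-\frac g\pi,\qquad h'_{x_0}=\frac h\pi,\qquad g'_x=g_x\Big(\mathrm{Id}-\frac{hg}{\pi(x-y_0)}\Big),\qquad h'_y=\Big(\mathrm{Id}+\frac{hg}{\pi(y-x_0)}\Big)h_y.\tag{5}$$

So a pivot is an update in the sense of Definition 1. The last two formulas are the generator recurrences of [6].

### 2.5 Subharmonic functions

We recall three classical facts; see [19] for background.

**Proposition 1.** *Let $\psi$ be subharmonic, with Riesz measure $\mu=\Delta\psi/2\pi$.*

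1. *(Jensen.) If $\psi(x)$ is finite, the mean of $\psi$ on the circle of center $x$ and radius $s$ is $\psi(x)+\int_0^s\mu(D(x,t))\,dt/t$. If $\psi$ is defined on $\mathbb C$ and $\psi\le A\log|z|+O(1)$ at infinity, then $\mu(\mathbb C)\le A$.*
2. *(Poisson–Jensen.) If $\psi$ is continuous near the closed unit disk and $\widehat\psi$ is its Poisson integral, then inside the disk*
$$0\le\widehat\psi(x)-\psi(x)\le\int_{D(0,1)}\log\frac2{|x-\zeta|}\,d\mu(\zeta).$$
3. *(Harnack, Carathéodory.) If $f=\operatorname{Re}\sum a_iz^i$ is nonnegative in the unit disk, then $f(0)\le\frac{1+|x|}{1-|x|}f(x)$, and $|a_i|\le2f(0)$ for $i\ge1$.*

## 3 The data structure for bounded products

We keep one copy of the structure for each tree. Fix a degree $d$, chosen below.

### 3.1 Properties

Let $z$ be a node in a square $Q$ of depth $\ell$, and put $\xi=\xi_Q(z)$. Let $b=g_z$ if $z$ is a row and $b=h_z^{\mathsf T}$ if $z$ is a column. Define the row vector $w_z=(b,\xi b,\dots,\xi^{\ell d}b)$. The *moments* of $Q$ are

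$$\mathsf M_Q=\sum_xw_x^*w_x,\qquad\mathsf M'_Q=\sum_yw_y^*w_y,\qquad\mathsf N_Q=\sum_{x,y}\frac{(w_x\otimes w_y)^*(w_x\otimes w_y)}{\rho(x,y)^2},$$

where $x$ ranges over the rows of $Q$ and $y$ over its columns.

Suppose that, in a child $Q'$, every row vector is multiplied by a matrix polynomial $P(\xi_{Q'})$ of degree at most $d$. For $i\le\ell d$, the polynomial $(c+\xi_{Q'}/2)^iP(\xi_{Q'})$ has degree at most $(\ell+1)d$. Hence the new vector $w_x$ of $Q$ equals the old vector $w_x$ of $Q'$ times a matrix $\Lambda_{Q'}$, formed from the coefficients of these polynomials.

Define $\Lambda'_{Q'}$ in the same way for the columns. Put $\widehat{\mathsf M}_{Q'}=\Lambda_{Q'}^*\mathsf M_{Q'}\Lambda_{Q'}$, and similarly $\widehat{\mathsf M}'_{Q'}$. The new moments of $Q$ are then

$$\begin{aligned}\mathsf M_Q&=\sum_{Q'}\widehat{\mathsf M}_{Q'},\qquad\mathsf M'_Q=\sum_{Q'}\widehat{\mathsf M}'_{Q'},\\ \mathsf N_Q&=\sum_{Q'}(\Lambda_{Q'}\otimes\Lambda'_{Q'})^*\,\mathsf N_{Q'}\,(\Lambda_{Q'}\otimes\Lambda'_{Q'})+\rho_Q^{-2}\sum_{Q'\ne Q''}\widehat{\mathsf M}_{Q'}\otimes\widehat{\mathsf M}'_{Q''}.\end{aligned}\tag{6}$$

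We also need a bound on the errors in long products.

**Lemma 3.** *In a normed algebra, suppose that every product of consecutive elements of $b_1,\dots,b_t$ has norm at most $K\ge1$. Let $y_0=1$ and $y_j=y_{j-1}\widetilde b_j+e_j$, with $\|\widetilde b_j-b_j\|\le e$ and $\|e_j\|\le e$. If $3tKe\le1$, then $\|y_j-b_1\cdots b_j\|\le3tK^2e$ for all $j$.*

*Proof.* We have

$$y_j-b_1\cdots b_j=\sum_{i\le j}\big(y_{i-1}(\widetilde b_i-b_i)+e_i\big)\,b_{i+1}\cdots b_j.$$

By induction $\|y_{i-1}\|\le2K$, so each term has norm at most $3K^2e$. ∎

### 3.2 Proof of Theorem 1

Each square stores its numbers of rows and columns, its moments, and a *tag*. The tag is a pair of matrix polynomials of degree at most $d$, one for the rows and one for the transposed columns. Each leaf also stores its vector. Initially the tags are the identity, and the moments are computed from the leaves upward.

To *open* a square, multiply the tags of its children on the right by the restriction of its tag, modulo $\xi^{d+1}$, and reset its tag. To open a leaf, apply its tag to its vector and reset the tag. An identity tag requires no action.

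**Algorithm 1: update with nodes $a,a'$.**

1. From the root downward, open all squares near $a$ or $a'$.
2. For each unopened child of an opened square, multiply its tag on the right by the truncated series of $(\Theta,\Xi^{\mathsf T})$.
3. Apply the update directly to the opened leaves, and recompute their moments.
4. From the leaves upward, recompute the counts and moments of the other opened squares, using (6) with the tags of their children.

To read the current moments of a square, open the path from the root to it and recompute the moments along that path. For a leaf, this also gives its vector.

**Correctness.** Let $s(Q)$ be the number of updates performed when $Q$ was last opened. The operations maintain the following invariant.

- The stored moments of $Q$ approximate those of the state after $s(Q)$ updates.
- The tag of $Q$ approximates the product of the factors with indices $s(Q)<u\le s(\text{parent of }Q)$.
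- None of these updates has a node near $Q$.

By the last property, the disk $|\xi_Q|\le3$ is at distance at least $2^{-p}$ from the nodes of these updates. Apply Cauchy's estimates to any consecutive product of their factors. Its series has norm $\|\cdot\|_1$ at most $2K$, and its tail beyond degree $d$ has norm at most $K3^{-d}$.

Use a working precision such that each elementary step, including such a tail, contributes an error at most $e=2K3^{-d}$. Let $e_\ell$ bound the distance in $\|\cdot\|_1$ between a tag at depth $\ell$ and its exact series.

A tag is a product of at most $K$ successive inputs. Each input is either one factor or the restriction of a tag of the parent. Lemma 3, applied to matrix polynomials modulo $\xi^{d+1}$, gives

$$e_\ell\le K^{O(1)}(e_{\ell-1}+e).$$

The same lemma bounds the error in the vector of a leaf. The moments are always recomputed from those of the children, so (6) multiplies their errors by at most $K^{O(1)}$ per level. All errors are therefore at most $K^{O(p)}e$. Choosing $d=O(p\log(K/\eta))$ with a large enough constant proves item 1, and makes each of the sums below accurate to $\eta^3$.

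For item 2, give each row–column pair the score $|g_xh_y|^2/\rho(x,y)^2$. The total score in a square is a linear function of the leading block of $\mathsf N_Q$. For two squares, the sum of $|g_xh_y|^2$ over the rows of one and the columns of the other is a bilinear function of the leading blocks of $\mathsf M$ and $\mathsf M'$.

By Lemma 1, one tree has total score at least $\|T\|_F^2/108$. Take the tree with the largest estimated total, and start at its root.

Partition the pairs of the current square according to the children containing $x$ and $y$. Move to the nonempty part with the largest estimated average score. Once the two children differ, $\rho(x,y)$ is fixed, and we continue by splitting first the rows and then the columns.

Each of the $O(p)$ steps lowers the average by at most $2\eta^3$. There are at most $N^2/4$ pairs, and $|T_{xy}|^2$ is at least half the score. The final pair thus satisfies

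$$|T_{xy}|^2\ge\frac{\|T\|_F^2}{54N^2}-\eta^2,$$

which implies item 2.

**Complexity.** There are $O(Np)$ squares. An update or a reading touches $O(p)$ of them, and item 2 uses $O(p)$ readings. All stored matrices have dimensions and bit size $p^{O(1)}$. ∎

## 4 Structured linear systems

**Algorithm 2: rank-revealing elimination.**

1. Initialize the structure of Theorem 1 with the generators $(G/\varepsilon,H)$ of $C/\varepsilon$.
2. Obtain a pair $(x_0,y_0)$ from item 2 of Theorem 1. Read its vectors $\widetilde g,\widetilde h$, and put $\widetilde\pi=\widetilde g\widetilde h/(x_0-y_0)$.
3. If $|\widetilde\pi|>3$, perform the update (5) with $\widetilde g,\widetilde h,\widetilde\pi$, and return to step 2.
4. Return the current column set, all the vectors, and the product of the pivots used.

### 4.1 Properties

Call a pivot *good* if $|\pi|\ge2$ and $|\pi|\ge\|T\|_F/(9N)$. The first lemma adapts Wilkinson's argument [23] to exchanges, in which a node may be used many times.

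**Lemma 4.** *Start from a state whose generators and tableau have norm $2^{O(p)}$. Any sequence of good pivots has length $O(Np)$, and all its tableaux and generators have norm $2^{O(p^2)}$.*

*Proof.* Let $T_u$ be the tableau after $u$ pivots, and put $\alpha_u=\log\|T_u\|_F$. Suppose that $t\ge1$ good pivots $\pi_0,\dots,\pi_{t-1}$ have been made. Then $\alpha_u>0$ for $u<t$.

By (2) and (3), the product $\pi_s\cdots\pi_{t-1}$ is, up to sign, a minor of $T_s$ of order at most $\min(t-s,N)$. For $s=0$ this gives $2^t\le e^{N\alpha_0}$, so $t=O(Np)$.

Put $\beta=\log(9N)$, and let $\bar\alpha_s$ be the average of $\alpha_s,\dots,\alpha_{t-1}$. The bound on the minor gives

$$\sum_{u=s}^{t-1}(\alpha_u-\beta)\le(t-s)\alpha_s,\qquad\text{that is,}\qquad\bar\alpha_s\le\alpha_s+\beta.$$

With $i=t-s-1$ we have $(i+1)\bar\alpha_s=\alpha_s+i\bar\alpha_{s+1}$. It follows that $\bar\alpha_{s+1}\le\bar\alpha_s+\beta/i$ for $i\ge1$. Summing,

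$$\alpha_{t-1}=\bar\alpha_{t-1}\le\alpha_0+\beta(2+\log t)=O(p^2).$$

This applies to every prefix of the sequence. For the last tableau, (4) gives $\|T_t\|_F\le(1+\|T_{t-1}\|_F)^2$. Finally, (2) and (3) bound the generators after $u$ pivots by $1+\|T_u\|$ times the initial ones. ∎

**Lemma 5.** *There is an absolute constant $c$ with the following property. Let $S_0,\dots,S_t$ be states related by successive pivots. Suppose that $K\ge\max(2^p,t)$ bounds the norms of their generator matrices and tableaux.*

*Perform the same pivots from $S_0$, but before each one change the vectors of its row and column by at most $\eta\le K^{-c}$. Then the perturbed pivots are nonzero, the resulting states satisfy $\|\widetilde S_u-S_u\|\le K^c\eta$, and the perturbed updates form a $K^c$-bounded sequence.*

*Proof.* Let $\Phi_{uv}$ be the exchange from the column set of $S_u$ to that of $S_v$. By (3), the two matrices inverted in (2) have inverses of norm at most $1+K$ at $S_u$. The nodes are $1/K$-separated. Hence, for an absolute constant $c_0$, the map $\Phi_{uv}$ is defined and $K^{c_0}$-Lipschitz on the ball of radius $K^{-c_0}$ around $S_u$.

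Write $\widetilde S_{u+1}=\Phi_{u,u+1}(\widetilde S_u+e_u)$. For later use, also allow $\|\widetilde S_0-S_0\|\le\eta$. The composition rule in (3) gives

$$\widetilde S_v-S_v=\Phi_{0v}(\widetilde S_0)-\Phi_{0v}(S_0)+\sum_{u<v}\big(\Phi_{uv}(\widetilde S_u+e_u)-\Phi_{uv}(\widetilde S_u)\big).$$

By induction on $v$, all arguments lie in these balls, and

$$\|\widetilde S_v-S_v\|\le2(t+1)K^{c_0}\eta.\tag{7}$$

It remains to bound the products of the perturbed factors. Fix a range of updates starting at $S_s$, and a point $z$ at distance at least $2^{-p}$ from their pivot nodes. Discard all other nodes; by (5), this does not affect the evolution of those that remain. Add a new row at $z$ whose vector $b$ has norm one.

Consider the exact evolution of this extended state from time $s$. The new row of the tableau initially has norm $K^{O(1)}$. At any later time it has been multiplied by a single matrix $U_{B'}^{-1}$, of norm at most $1+K$. So all extended tableaux have norm $K^{O(1)}$, and by (2) and (3) so do their generators.

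Apply (7) to this extended evolution, with $K^{O(1)}$ in place of $K$ and with initial perturbation $\widetilde S_s-S_s$. For large $c$, the perturbed vector at $z$ stays of norm $K^{O(1)}$. By (5), this vector is $b$ times the product of the perturbed factors $\Theta(z)$. Since $b$ is arbitrary, the product has norm $K^{O(1)}$. Adding a column instead bounds the products of the factors $\Xi(z)$. ∎

### 4.2 Proof of Theorem 3

**Correctness.** Choose $K=2^{O(p^2)}$ larger than the bounds of Lemma 4. Run the structure of Theorem 1 with the parameters $K^c$ and $\eta=K^{-c'}$, where $c'$ is a large constant.

Let $S_u$ be the states obtained by applying the chosen pivots exactly to $C/\varepsilon$. Step 3 replaces the two pivot vectors by the values read, and then pivots. So the states represented by the data structure are the states $\widetilde S_u$ of Lemma 5.

We prove by induction that every pivot is good for the exact state, and that every reading has error at most $\eta$. Suppose that this holds for the first $t$ pivots. Lemma 4 bounds $S_0,\dots,S_t$. By Lemma 5, the updates so far are $K^c$-bounded and $\widetilde S_t$ is within $K^c\eta$ of $S_t$.

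Theorem 1 therefore applies to the next query. For large $c'$, the exact tableau $T$ of $S_t$ satisfies

$$|T_{x_0y_0}|\ge\frac{\|T\|_F}{8N}-\frac14,\qquad|\widetilde\pi-T_{x_0y_0}|\le\frac14.$$

If $|\widetilde\pi|>3$, the pivot is good and the induction continues. Otherwise $\|T\|_F\le28N$ and the algorithm stops.

Let $B'$ be the final column set, $I=B'\cap X$ and $J=Y\setminus B'$. By (3) and (4), the final exact tableau is the matrix in (1). Moreover,

$$\sigma_k(C)\ge\sigma_k(A)\ge\varepsilon/\gamma,\qquad\sigma_{k+1}(C)\le\|D-E'A^{-1}E\|\le\gamma\varepsilon.$$

The returned vectors and the pivots have error $K^{O(1)}\eta$. The product of the exact pivots is $\pm\det(A/\varepsilon)$. The sign is that of a known permutation, obtained by writing each entering node in the position of the leaving node. Increasing $c'$ gives the stated accuracy, or any accuracy $2^{-O(p)}$.

**Complexity.** Lemma 4 allows $O(Np)$ pivots, and each costs $\widetilde O(1)$. The initialization and the final readings cost $\widetilde O(N)$. ∎

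*Proof of Corollary 1.* For item 1, choose $\varepsilon=2^{-O(p)}$ with $\gamma\varepsilon<2^{-p}$. The bound on $\sigma_{k+1}$ forces $A=C$, so the final tableau is $\varepsilon C^{-1}$. Apply it to $b$ with Lemma 2.

For item 2, take $u=A^{-1}b_I$ on $J$ and $u=0$ elsewhere. Write $b=Cu_0+e$. The residual $Cu-b$ vanishes on $I$. On the other rows it equals

$$-(D-E'A^{-1}E)(u_0)_{Y\setminus J}+E'A^{-1}e_I-e_{X\setminus I}.$$

The bound follows from (1), and the extra $\varepsilon$ covers the rounding of $u$. ∎

## 5 The data structure for displacement rank one

Fix one of the three trees, and put $\delta=p^{-5}$ and $\lambda=p^6$. Lemma 2 maintains the charges and gives item 2 of Theorem 2. Absolute rounding errors in this section are $O(2^{-p})$.

A *probe* chooses two levels $L,L'$, bounded by $2^{O(p)}$, such that $L\ge F(x)+2p$ for all rows and $L'\ge F'(y)+2p$ for all columns. It defines three *gaps* for each square:

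$$\Gamma_1(Q)=\min_x\,(L-F(x)),\qquad\Gamma_2(Q)=\min_y\,(L'-F'(y)),$$

$$\Gamma_3(Q)=\min_{x,y}\big[(L-F(x))+(L'-F'(y))+(p+\log\rho(x,y))\big].$$

The minima range over the rows and columns in $Q$. Stored counts tell us which gaps are infinite. Finite gaps lie in $[2p,2^{O(p)}]$, and $\Gamma_3\ge\Gamma_1$.

The gaps $\Gamma_1$ and $\Gamma_2$ are the minima of the corresponding gaps of the children, and

$$\Gamma_3(Q)=\min\Big\{\min_{Q'}\Gamma_3(Q'),\ \min_{Q'\ne Q''}\big(\Gamma_1(Q')+\Gamma_2(Q'')+p+\log\rho_Q\big)\Big\}.\tag{8}$$

Each pair $(Q,i)$ may hold a *record* from an earlier probe. Changing a node, or appending a charge at it, erases the records of all squares near that node.

**Algorithm 3: estimate a finite gap $\Gamma_i(Q)$.**

1. If $Q$ is a leaf, evaluate the gap directly.
2. Otherwise compute the far-field polynomial $P$ of $Q$ by Lemma 2. If there is a record $(\Gamma^\circ,L^\circ,L'^\circ,P^\circ)$, put
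$$\Delta=P-P^\circ,\qquad\widetilde\sigma=\|\Delta-\Delta(0)\|_1,$$
$$d_1=L-L^\circ-\operatorname{Re}\Delta(0),\qquad d_2=L'-L'^\circ+\operatorname{Re}\Delta(0),\qquad d_3=d_1+d_2.$$
Let $\widehat\Gamma=\Gamma^\circ+d_i$. If $\widehat\Gamma\ge(1-\delta)\Gamma^\circ$ and $\widetilde\sigma\le\delta\widehat\Gamma$, return $\widehat\Gamma$.
3. Otherwise *refresh*: evaluate the recurrence by recursive calls on the children, record the result with $L,L',P$, and return it.

Count each change and each probe as one time step. If a record made at time $s$ survives until time $t$, no operation in between is near $Q$. The true gaps $\Gamma^s,\Gamma^t$ at these times then satisfy

$$|\Gamma^t-\Gamma^s-d_i|\le2\widetilde\sigma+O(2^{-p}).\tag{9}$$

### 5.1 Properties

Let $\sigma(Q,s,t)$ be the exact value of $\widetilde\sigma$. It is the sum of the moduli of the nonconstant Taylor coefficients, in $\xi_Q$, of $\sum q_j\log(z-a_j)$ over the charges appended between $s$ and $t$. The next lemma is the main point of this section.

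**Lemma 6.** *Let $W$ be an interval of $w$ time steps. Apart from $O(\lambda^2pw)$ squares, every square $Q$ satisfies*

$$\sigma(Q,s,t)\le\frac6{\lambda-1}\big(\Gamma^s_i(Q)+\Gamma^t_i(Q)\big)$$

*for all probes $s<t$ in $W$ and all $i$.*

*Proof.* The case $i=2$ is symmetric to $i=1$, and $i=3$ follows from $\Gamma_3\ge\Gamma_1$. So let $i=1$. For a probe $t\in W$ with level $L_t$, put

$$\psi_t(z)=\sum q_j\log|z-a_j|-L_t,\qquad\psi=\max_t\psi_t,$$

where the sum is over the charges appended in $W$ before $t$.

Add to $\psi$ the sum of $\log|z-a_j|$ over all charges appended in $W$. The result is a maximum of finitely many subharmonic functions, and it is at most $2w\log|z|+O(1)$ at infinity. Its Riesz measure $\mu$ therefore has mass at most $2w$. Away from the charges, $\mu$ is also the Riesz measure of $\psi$.

Exclude $Q$ if an operation of $W$ is located in $D(c_Q,2\lambda\rho_Q)$, or if $\mu(D(c_Q,\lambda\rho_Q))>1$. At each depth, a point lies in $O(\lambda^2)$ such disks. So we exclude $O(\lambda^2pw)$ squares.

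Fix another square containing a row, and rescale $D(c_Q,\lambda\rho_Q)$ to the unit disk. Each $\psi_t$ is harmonic in $D(0,2)$. There are at most $2^p$ charges, so $\psi$ is $2^{p+1}$-Lipschitz in $D(0,3/2)$.

Let $x\in Q$. Jensen's formula gives $\int_0^{2^{-p-1}}\mu(D(x,u))\,du/u\le1$. Since the unit disk has mass at most $1$, the Poisson–Jensen bound gives

$$\widehat\psi(x)-\psi(x)\le\int_0^2\mu\big(D(x,u)\cap D(0,1)\big)\frac{du}u\le1+(p+2)\log2\le p.$$

The roles and weights in $Q$ do not change during $W$. Hence, for a row $x\in Q$, we have $F_t(x)-L_t=c(x)+\psi_t(x)$, with $c(x)$ independent of $t$. The left side is negative at every probe, so $\psi(x)\le-c(x)$.

At a row $x$ attaining $\Gamma_1^s(Q)$, it follows that $\psi(x)-\psi_s(x)\le\Gamma_1^s(Q)$. Thus $\widehat\psi-\psi_s$ is a nonnegative harmonic function whose value at $x$ is at most $2\Gamma_1^s(Q)$, and $|x|\le1/\lambda$.

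By Proposition 1, its nonconstant Taylor coefficients have modulus at most $6\Gamma_1^s(Q)$. In the coordinate $\xi_Q$, the coefficient of degree $j$ is divided by $\lambda^j$. The sum of their moduli is then at most $6\Gamma_1^s(Q)/(\lambda-1)$. Apply the same bound at time $t$ and subtract the two functions. ∎

### 5.2 Proof of Theorem 2

**Correctness.** We claim that Algorithm 3 has relative error at most $5(h+1)\delta$ on a square of height $h$. This is clear for leaves.

Sums and minima of nonnegative numbers do not increase relative errors. So a refresh has relative error $e\le(5h+1)\delta$, including rounding.

If a record is accepted, then $\Gamma^s\le\widehat\Gamma/((1-e)(1-\delta))$. Since $e^2=o(\delta)$, inequality (9) gives

$$|\widehat\Gamma-\Gamma^t|\le e\Gamma^s+2\delta\widehat\Gamma+O(2^{-p})\le(e+2\delta+o(\delta))\widehat\Gamma.$$

This proves the claim. All relative errors are therefore $O(p^{-4})$.

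To answer a query, start with $L=L'=2^{3p}$, which are valid levels. While the estimate $\widehat\Gamma$ of $\Gamma_1$ at the root is at least $8p$, subtract $\widehat\Gamma/2$ from $L$ and begin a new probe. The level stays valid and the gap is nearly halved. Do the same for $L'$. After $O(p)$ probes, all finite gaps at the root are $O(p)$.

Now descend, always following the term of the recurrence with the smallest estimate. When (8) selects two children, continue in both. Each of the $O(p)$ choices loses $O(p^{-3})$, so we reach the minimum up to $1/p$.

For $\Gamma_1$ this proves item 3. For $\Gamma_3$ we obtain a pair maximizing $e^{F(x)+F'(y)}/\rho(x,y)$ up to a factor $e^{1/p}$. Do this in the three trees, evaluate the three entries, and keep the largest. By Lemma 1 the loss is at most $6\sqrt2\,e^{1/p}(1+O(2^{-p}))<10$, which proves item 4.

**Complexity.** There are $t_{\max}=O(pn)$ time steps. A query makes $O(p)$ calls directly and a refresh makes $O(1)$ calls. It thus suffices to count the refreshes.

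There are $O(p(N+n))$ refreshes that find no record. Any other refresh, at time $t$, finds a record made at an earlier time $s$, since a record is always accepted during its own probe. We claim that one of the following holds:

$$\text{(a)}\ \ \Gamma^t<(1-\delta/4)\Gamma^s,\qquad\qquad\text{(b)}\ \ \sigma(Q,s,t)>\frac\delta{100}(\Gamma^s+\Gamma^t).$$

Indeed, if both fail, then $\Gamma^s\le2\Gamma^t$ and $\sigma\le0.03\,\delta\Gamma^t$. By (9),

$$d_i\ge-0.31\,\delta\Gamma^s-O(2^{-p})\ge-\delta\Gamma^\circ,\qquad\widehat\Gamma\ge\Gamma^t/2.$$

Both tests of step 2 would then succeed.

To count the refreshes of type (b), group them by the integers $j,l$ such that

$$2^j\le t-s<2^{j+1},\qquad l2^j\le s<(l+1)2^j.$$

Each pair $(Q,i)$ occurs at most once in a group, and both times lie in $[l2^j,(l+3)2^j)$. Since $6/(\lambda-1)<\delta/100$, the square $Q$ is exceptional for this interval in Lemma 6. Summing over $l$ and $j$ gives $O(\lambda^2p\,t_{\max}\log t_{\max})$ refreshes of type (b).

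Finally, gaps lie in $[2p,2^{O(p)}]$. So a pair $(Q,i)$ has at most $O(p/\delta)$ consecutive refreshes of type (a). Each such run follows a refresh already counted. The total is $\widetilde O(N+n)$. ∎

## 6 Leja points, Fekete points and singular values

Give the nodes positive weights $w$, and let $B$ be a set of $n$ nodes. Put

$$\omega_B(z)=\prod_{b\in B}(z-b),\qquad\operatorname{vol}(B)=\big|\det(w(b)b^i)_{b\in B,\ 0\le i<n}\big|.$$

The space of vectors $(w(z)f(z))_z$ with $\deg f<n$ has, with respect to $B$, the tableau

$$T_{xy}=\frac{w(x)\ell_y(x)}{w(y)}=\frac{w(x)\,\omega_B(x)}{w(y)\,\omega_B'(y)\,(x-y)}.\tag{10}$$

Moreover $|T_{xy}|$ is the factor by which $\operatorname{vol}(B)$ changes when $x$ replaces $y$.

To represent (10) in Theorem 2, put a charge $+1$ on each node of $B$. Take $v=\log w$ on the rows and $v=-\log w$ on the columns. An exchange then requires two charges and two changes of role. Rounding the weights changes each entry by a factor $1+O(2^{-p})$, which we absorb below.

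*Proof of Theorem 4.* For item 1, start with all nodes as rows and no charge. Repeatedly query the best row, make it inactive, and put a charge $+1$ on it.

For item 2, start with $v=\log|g|$ on the rows and $v=\log|h|$ on the columns. By (5), eliminating $(x_0,y_0)$ multiplies the remaining entries by

$$\frac{(x-x_0)(y-y_0)}{(x-y_0)(y-x_0)}.$$

So we append the charges $(x_0,1)$ and $(y_0,-1)$, make both nodes inactive, and query again.

For item 3, start with the set $B$ of the first $n$ nodes from item 1. Express the volume of any $n$-set in the Newton basis of $B$. The entries of column $i$ have modulus at most $e^{1/p}w(z_i)\prod_{j<i}|z_i-z_j|$. By Hadamard's inequality, that volume is at most $n^{n/2}e^{n/p}\operatorname{vol}(B)$.

Now exchange on the entry returned by Theorem 2 as long as its estimated modulus exceeds $5/2$. Each exchange at least doubles the volume, so there are $O(n\log(2n))$ of them. At the end, every entry of (10) has modulus at most $30$. ∎

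*Proof of Theorem 5.* Use Lemma 2 to choose $w$ so that (10) at $B=Y$ has the same moduli as $C$. The two matrices then differ by row and column factors of modulus one, and this persists under exchanges. Rounding the scalings changes the singular values by a factor $1+O(2^{-p})$.

For a column set $B$, put $I=B\cap X$, $J=Y\setminus B$ and $k=|I|$. The tableau of $e^\theta C$ at $B$ is the matrix in (1) with $\varepsilon=e^{-\theta}$. Its Schur complement block is proportional to $e^\theta$, its inverse block is proportional to $e^{-\theta}$, and the other two blocks are constant. We keep one copy of the structure of Theorem 2 for each block at $\theta=0$, with the other nodes inactive.

Start with $B=Y$ and with $\theta$ so small that $\|e^\theta C\|_F\le1$. Repeat the following steps, estimating the returned entries within one percent.

1. Query the nonempty blocks. If a returned entry has estimated modulus at least $3$ at the current $\theta$, pivot on it and repeat this step.
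2. Otherwise call the state *stable*. Stop if $k=\min(|X|,|Y|)$.
3. Increase $\theta$ until the returned entry of the Schur complement has estimated modulus between $3$ and $4$. Pivot on it and return to step 1.

Step 3 is possible because all minors of a Cauchy matrix with distinct nodes and nonzero scalings are nonzero. In a stable state, and throughout the following increase of $\theta$, all entries have modulus at most $41$. The Frobenius norm is then at most $\gamma_0=21N$. As in Theorem 3,

$$\sigma_k\ge e^{-\theta}/\gamma_0,\qquad\sigma_{k+1}\le\gamma_0e^{-\theta}.\tag{11}$$

Let $\theta_j$ be the value of $\theta$ at the first stable state with $k\ge j$. The first inequality in (11) gives $\sigma_j\ge e^{-\theta_j}/\gamma_0$. The previous stable state had $k<j$, and its increase ended at $\theta_j$. The second inequality thus gives $\sigma_j\le\gamma_0e^{-\theta_j}$.

To count the pivots, consider

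$$\mathcal D=\sum_i\max\big(0,\log(e^\theta\sigma_i)\big)-\log\big(e^{k\theta}|\det C_{IJ}|\big).$$

It is initially zero. It is always nonnegative, because $|\det C_{IJ}|\le\sigma_1\cdots\sigma_k$. Each pivot lowers it by at least $\log2$. While $\theta$ increases, (11) gives, almost everywhere,

$$\frac{d\mathcal D}{d\theta}=\#\{i:e^\theta\sigma_i>1\}-k\le\#\{i:1<e^\theta\sigma_i\le\gamma_0\}.$$

The integral of the right side over all $\theta$ is at most $N\log\gamma_0$. Hence there are $O(N\log N)$ pivots, and Theorem 2 bounds the cost by $\widetilde O(N)$.

Finally, let $\mathcal V=(w(x)x^i)$ be a Vandermonde matrix. Choose a set $Y$ of $n$ dyadic points, disjoint from $X$, within $2^{-O(p)}$ of the $n$-th roots of unity. With enough accuracy, the matrix $\mathcal W=n^{-1/2}(y^i)_{y\in Y,\ 0\le i<n}$ has all its singular values within $2^{-p}$ of $1$. We have

$$(\mathcal V\mathcal W^{-1})_{xy}=\frac{\sqrt n\,w(x)\,\omega_Y(x)}{\omega_Y'(y)\,(x-y)}.$$

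This is a Cauchy matrix whose scalings have moduli computable by Lemma 2. Its singular values agree with those of $\mathcal V$ up to a factor $1+O(2^{-p})$. The margin between $21N$ and $30N$ absorbs all these factors. ∎
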